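\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf An Energy Proof of Time-Optimality for the Expansion of One-Dimensional Thomas-Fermi Condensates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fastest frictionless expansion of a one-dimensional Bose-Einstein condensate in the Thomas-Fermi scaling model, when the magnitude of the squared trap frequency may not exceed its initial value. Stefanatos and Li showed with the maximum principle that, if the condensate never contracts, the optimal control is bang-bang with one switching. We derive this result from a single energy identity, using only one-variable calculus. The same few lines give existence and uniqueness among all measurable controls, together with the minimum time. We then express this time by elliptic integrals and recover its logarithmic growth. A separate argument based on the same identity shows that, under the same frequency bound, the solution remains optimal when contraction is allowed.
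\end{abstract}

\section{INTRODUCTION}

A Bose-Einstein condensate (BEC) held in a harmonic trap spreads out when the trap is weakened. If the change is slow, the cloud stays close to equilibrium, while a rapid change usually leaves it oscillating. A suitably shaped variation of the trap frequency avoids both the delay and the oscillations. Such frictionless expansions, or shortcuts to adiabaticity \cite{Chen10}, were designed for condensates in \cite{Muga09}, using scaling solutions of the Gross-Pitaevskii equation \cite{Kagan96}.

When the strength of the trap is bounded, there is a shortest time in which the expansion can be completed. Stefanatos and Li \cite{SL,SLjournal} determined it for a one-dimensional BEC in the Thomas-Fermi regime, assuming that the squared frequency is bounded in magnitude by its initial value and that the cloud never contracts. The best strategy is to repel at full strength and then to attract at full strength. Their proof applies Pontryagin's maximum principle, rules out singular and abnormal extremals, and limits the switchings by means of the adjoint equation. They also compare bang-bang trajectories using Stokes' theorem. The maximum principle is likewise the tool used for noninteracting atoms in \cite{SSL} and for weakly interacting condensates in \cite{Huang20}.

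In this article we prove the result of \cite{SL} directly. The underlying idea, that the optimal motion is the fastest at every position, is not new. It is offered in \cite{SL} as an intuitive explanation, and it is the basis of time-optimal path following in robotics \cite{Bobrow85,Shin85}, where general versions have been proved with lattice theory \cite{Consolini18} and with Dini derivatives \cite{Spasojevic19}. A related graphical treatment of the quantum oscillator is given in \cite{Salamon12}. Our observation is that the two first integrals, which serve in \cite{SL} to calculate the time once the optimal form is known, are \emph{monotone along every competing trajectory}, and that this fact alone settles the problem. No adjoint variables, analysis of switchings, comparison theorem or prior existence theorem are needed.

The proof is that of Proposition \ref{prop:main} in Section \ref{sec:solution}. Section \ref{sec:retro} is an addition on which that proof does not depend. There we remove the assumption that the cloud never contracts, a question left for future work in \cite{SL}. The corresponding statement for noninteracting atoms is \cite[Corollary 3.9]{SSL}.

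\section{FORMULATION AS AN OPTIMAL CONTROL PROBLEM}

We recall the model from \cite{Muga09,SL}. The wavefunction of a one-dimensional condensate with atomic mass $m$ and coupling constant $g$ obeys
\begin{equation}
i\hbar\frac{\partial\psi}{\partial t}=\left[-\frac{\hbar^2}{2m}\frac{\partial^2}{\partial x^2}+\frac{m\omega^2(t)}{2}x^2+g|\psi|^2\right]\psi .
\end{equation}
Let the condensate be initially in equilibrium at frequency $\omega_0$. In the Thomas-Fermi approximation its density keeps its shape and is dilated by a factor $b(t)>0$, where
\begin{equation}
\label{scaling}
\ddot b+\omega^2(t)\,b=\frac{\omega_0^2}{b^2},\qquad b(0)=1,\quad\dot b(0)=0 .
\end{equation}
At time $T$ it is in equilibrium at the lower frequency $\omega_T$ if $\dot b(T)=0$ and $b(T)=\gamma$, where $\gamma=(\omega_0/\omega_T)^{2/3}>1$. As in \cite{SL}, all optimality statements refer to the model (\ref{scaling}) with $-\omega_0^2\le\omega^2(t)\le\omega_0^2$, negative values describing a repelling potential.

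Measure time in units of $1/\omega_0$ and put $x_1=b$, $x_2=\dot b$, $u=\omega^2/\omega_0^2$. Then
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=-ux_1+\frac{1}{x_1^2}.
\end{equation}
A \emph{trajectory} is an absolutely continuous pair $(x_1,x_2)$, with $x_1>0$, that satisfies (\ref{system}) almost everywhere for a measurable control $u$ with values in $[-1,1]$. In particular, $x_1$ is continuously differentiable.

\begin{problem}
\label{problem}
Given $\gamma>1$, minimize the duration $T$ over all trajectories from $(1,0)$ to $(\gamma,0)$ along which $x_2\ge0$.
\end{problem}

The physical end values $u(0)=1$ and $u(T)=\gamma^{-3}$ concern only two instants and do not affect the trajectory. Thus Problem \ref{problem} covers both problems posed in \cite{SL}.

\section{OPTIMAL SOLUTION}
\label{sec:solution}

\begin{definition}
Following \cite{SL}, we say that a trajectory has the form $XY$ if it consists of an arc with $u=-1$ followed by an arc with $u=1$.
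\end{definition}

Consider the two energies
\begin{equation}
E_\pm=x_2^2+\frac{2}{x_1}\pm x_1^2 .
\end{equation}
By (\ref{system}), along any trajectory we have almost everywhere
\begin{equation}
\label{identity}
\dot E_\pm=2(\pm1-u)\,x_1x_2 .
\end{equation}
At the initial point $E_-=1$, and at the target $E_+=\gamma^2+2/\gamma$. Solving these two equations for $x_2\ge0$ at a position $x_1=r\in[1,\gamma]$ gives speeds $v_X(r)$ and $v_Y(r)$, where
\begin{align}
\label{vX}
v_X^2&=1+r^2-\frac2r=(r-1)\Big(r+1+\frac2r\Big),\\
\label{vY}
v_Y^2&=\gamma^2+\frac2\gamma-r^2-\frac2r=(\gamma-r)\Big(\gamma+r-\frac{2}{\gamma r}\Big).
\end{align}
Set $v=\min(v_X,v_Y)$. The last factors in (\ref{vX}) and (\ref{vY}) are positive on $[1,\gamma]$, so $v$ vanishes only at the endpoints and $1/v$ is integrable. Also,
\begin{equation}
\label{beta}
v_X^2-v_Y^2=2(r^2-\beta^2),\qquad \beta=\sqrt{\frac{\gamma^3-\gamma+2}{2\gamma}} .
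\end{equation}
This difference is negative at $r=1$ and positive at $r=\gamma$. Hence $1<\beta<\gamma$, with $v=v_X$ on $[1,\beta]$ and $v=v_Y$ on $[\beta,\gamma]$.

\begin{proposition}
\label{prop:main}
For every $\gamma>1$, Problem \ref{problem} has exactly one optimal trajectory. It has the form $XY$, switches at $x_1=\beta$, and takes the time
\begin{equation}
\label{Tstar}
T^*=\int_1^\gamma\frac{dr}{v(r)} .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Take any trajectory allowed in Problem \ref{problem}. Since $x_1x_2\ge0$ and $|u|\le1$, identity (\ref{identity}) gives $E_-(t)\le E_-(0)$ and $E_+(t)\le E_+(T)$. Together these inequalities say that
\begin{equation}
\label{speed}
x_2\le v(x_1).
\end{equation}
Let $J$ be the interval of times at which $1<x_1<\gamma$. Substituting $r=x_1(t)$ in (\ref{Tstar}), we obtain
\begin{equation}
\label{time}
T^*=\int_J\frac{x_2}{v(x_1)}\,dt\le|J|\le T .
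\end{equation}
We have $T=T^*$ exactly when $J=(0,T)$ and $\dot x_1=v(x_1)$ on $J$, that is, when
\begin{equation}
\label{optimal}
t=\int_1^{x_1(t)}\frac{dr}{v(r)}\qquad\text{for all } t .
\end{equation}
This equation defines a unique function $x_1:[0,T^*]\to[1,\gamma]$. Its derivative $x_2=v(x_1)$ is continuous, nonnegative, and zero at both ends. Moreover, $\dot x_2=\frac12(v^2)'(x_1)$ equals $x_1+x_1^{-2}$ for $1<x_1<\beta$ and $-x_1+x_1^{-2}$ for $\beta<x_1<\gamma$. So (\ref{optimal}) is an allowed trajectory, with $u=-1$ followed by $u=1$.
\end{IEEEproof}

The substitution in (\ref{time}) is the chain rule for a primitive of $1/v$ composed with $x_1$, applied on compact subintervals of $J$. It does not require $x_1$ to be invertible, so trajectories that pause on the boundary $x_2=0$ are included. In mechanical terms, (\ref{speed}) says that a particle cannot have gained a speed above $v_X$, and could not stop at the target from a speed above $v_Y$.

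We next evaluate the durations $T_1=\int_1^\beta dr/v_X$ and $T_2=\int_\beta^\gamma dr/v_Y$ of the two arcs. Put $\kappa=\gamma^{-3}$. The substitutions $r=1/(1-z^2)$ and $r=\gamma/(1+z^2)$, respectively, give
\begin{align*}
T_1&=\int_0^{\sqrt{1-1/\beta}}\frac{2\,dz}{(1-z^2)\sqrt{4-5z^2+2z^4}},\\
T_2&=\int_0^{\sqrt{\gamma/\beta-1}}\frac{2\,dz}{(1+z^2)\sqrt{2+z^2-2\kappa(1+z^2)^2}} .
\end{align*}
The radicands factor as $4(1-pz^2)(1-\bar pz^2)$ and $2(1-\kappa)(1-q_+z^2)(1-q_-z^2)$, where
\[
p=\frac{5+i\sqrt7}{8},\qquad q_\pm=\frac{4\kappa-1\pm\sqrt{1+8\kappa}}{4(1-\kappa)} .
\]
Thus each time is a single incomplete elliptic integral of the third kind,
\[
\Pi(n,z,\mu)=\int_0^z\frac{dy}{(1-ny^2)\sqrt{(1-y^2)(1-\mu y^2)}} .
\]
Indeed, setting $y=\sqrt p\,z$ and $y=\sqrt{q_+}\,z$, we find
\begin{align}
\label{T1}
T_1&=\frac{1}{\sqrt p}\,\Pi\bigg(\frac1p,\sqrt{\frac{p(\beta-1)}{\beta}},\frac{\bar p}{p}\bigg),\\
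\label{T2}
T_2&=\sqrt{\frac{2}{(1-\kappa)q_+}}\,\Pi\bigg(\frac{-1}{q_+},\sqrt{\frac{q_+(\gamma-\beta)}{\beta}},\frac{q_-}{q_+}\bigg).
\end{align}
Square roots are principal and the paths of integration are straight segments, on which the radicand in $\Pi$ is positive. The parameters in (\ref{T1}) are complex; a longer reduction of the same integral to real parameters is given in \cite{SL}.

The growth of $T^*$ can be read off without these formulas. By (\ref{vX}) and (\ref{vY}), for $1\le r\le\gamma$,
\begin{gather}
\label{boundX}
r^2-1\le v_X^2\le(r+1)^2,\\
(\gamma-1)^2-(r-1)^2\le v_Y^2\le\gamma^2-r^2 .
\end{gather}
Integration yields
\begin{gather*}
\ln\frac{\beta+1}{2}\le T_1\le\ln(2\beta),\\
\arccos\frac\beta\gamma\le T_2\le\arccos\frac{\beta-1}{\gamma-1}.
\end{gather*}
As $\gamma\to\infty$ we have $\beta/\gamma\to1/\sqrt2$, so $T_2\to\pi/4$ and
\begin{equation}
T^*=\ln\gamma+O(1).
\end{equation}
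This completes the solution of the problem treated in \cite{SL}.

\section{OPTIMAL SOLUTION WITH RETROGRADE MOTION}
\label{sec:retro}

If $x_2$ may change sign, the cloud can be compressed below its initial size and rebound at a speed above $v_X$. Identity (\ref{identity}) shows that the compression costs more time than the rebound saves.

\begin{proposition}
\label{prop:retro}
For $|u|\le1$ and every $\gamma>1$, Proposition \ref{prop:main} remains true when the constraint $x_2\ge0$ is dropped.
\end{proposition}

\begin{IEEEproof}
The estimate (\ref{time}) does not require monotone motion. Suppose that $x_1$ travels from $a$ to $c$, and that strictly between these points its velocity towards $c$ is at most a positive continuous function $w(x_1)$. Then the travel time is at least $|\int_a^c dr/w|$. To see this, take for $J$ the interval that ends at the first arrival at $c$ and begins at the last preceding visit to $a$.

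We first dispose of overshooting. With $\epsilon=\gamma-1$ and $r=1+\epsilon s$ we have $T^*=\int_0^1(\epsilon/v)\,ds$, and
\begin{align*}
v_X^2/\epsilon^2&=s\Big(s+\frac{2+2/r}{\epsilon}\Big),\\
v_Y^2/\epsilon^2&=(1-s)\Big(1+s+\frac2\gamma+\frac{2s}{\gamma r}\Big).
\end{align*}
For fixed $s\in(0,1)$ both expressions strictly decrease with $\epsilon$, so $T^*(\gamma)$ is strictly increasing. A trajectory with $\Gamma=\max x_1>\gamma$ begins with a transfer to $(\Gamma,0)$ that does not overshoot. The result for such transfers therefore gives $T\ge T^*(\Gamma)>T^*(\gamma)$. Hence we may assume $x_1\le\gamma$.

Consider a time $t$ with $x_1\ge1$ and $x_2>0$, and let $t_-<t<t_+$ be the nearest zeros of $x_2$. Since $r^2+2/r$ increases for $r\ge1$, identity (\ref{identity}) gives $E_+(t)\le E_+(t_+)\le\gamma^2+2/\gamma$. Thus
\begin{equation}
\label{brake}
x_2\le v_Y(x_1)\quad\text{whenever } x_1\ge1 .
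\end{equation}
If $x_1\ge1$ at all times, then also $E_-(t)\le E_-(t_-)\le1$. In that case (\ref{speed}) holds throughout, and $T\ge T^*$ with equality only for (\ref{optimal}), as before.

It remains to prove that $T>T^*$ if $x_1<1$ at some time. Let $\tau$ be the last time at which $x_1\ge1$ and $x_2\ge v_X(x_1)$, and put $\xi=x_1(\tau)$. These conditions hold at the last visit to $x_1=1$, so after $\tau$ we have $x_1>1$. By (\ref{brake}), $\xi\le\beta$ and (\ref{speed}) holds after $\tau$. Using (\ref{boundX}), we get
\begin{equation}
\label{tail}
T-\tau\ge T^*-\int_1^\xi\frac{dr}{v_X}\ge T^*-\ln(2\xi).
\end{equation}
We show that $\tau>\ln(2\xi)$.

Let $t_1<\tau$ be the left endpoint of a maximal interval on which $x_1<1$. On this interval $\dot x_2\ge x_1^{-2}-x_1>0$, so it can be entered only with $x_2(t_1)<0$. Let $t_0$ be the last zero of $x_2$ before $t_1$, and put $c=x_1(t_0)>1$. On $[t_0,t_1]$ the energy $E_+$ does not increase. Since $r-r^{-2}\le3(r-1)$ by concavity, on this interval
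\[
x_2^2\le2\int_{x_1}^c(r-r^{-2})\,dr\le3\big[(c-1)^2-(x_1-1)^2\big].
\]
Hence the descent from $c$ to $1$ lasts $t_1-t_0\ge\pi/(2\sqrt3)$. During the rest of $[0,\tau]$ we use $\dot E_+\le4x_1|x_2|\le2E_+$. As $E_+(0)=3$ and $\pi/\sqrt3>1.8>\ln6$, it follows that
\[
2\xi^2+1\le E_+(\tau)\le3e^{2\tau-\pi/\sqrt3}<\tfrac12e^{2\tau},
\]
where the first inequality comes from $x_2(\tau)\ge v_X(\xi)$. Therefore $\tau>\ln(2\xi)$, and (\ref{tail}) gives $T>T^*$.
\end{IEEEproof}

\section{CONCLUSION AND FUTURE WORK}

For the one-dimensional Thomas-Fermi scaling model with $|\omega^2|\le\omega_0^2$, two monotone energies bound the speed of every expansion without contraction, and the one-switching trajectory is the only one that meets the bound at all times without waiting at either end. This proves the result of Stefanatos and Li. The same energies show that retrograde motion brings no advantage under this frequency bound. For stronger traps, spiral trajectories can be optimal in the noninteracting case \cite{SSL}, and it would be interesting to find the trap strength at which they first become useful for a condensate.

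\begin{thebibliography}{99}

\bibitem{Chen10}
X. Chen, A. Ruschhaupt, S. Schmidt, A. del Campo, D. Gu\'ery-Odelin, and J. G. Muga, ``Fast optimal frictionless atom cooling in harmonic traps: Shortcut to adiabaticity,'' \emph{Phys. Rev. Lett.}, vol. 104, 063002, 2010.

\bibitem{Muga09}
J. G. Muga, X. Chen, A. Ruschhaupt, and D. Gu\'ery-Odelin, ``Frictionless dynamics of Bose-Einstein condensates under fast trap variations,'' \emph{J. Phys. B}, vol. 42, 241001, 2009.

\bibitem{Kagan96}
Yu. Kagan, E. L. Surkov, and G. V. Shlyapnikov, ``Evolution of a Bose-condensed gas under variations of the confining potential,'' \emph{Phys. Rev. A}, vol. 54, R1753, 1996.

\bibitem{SL}
D. Stefanatos and J.-S. Li, ``Time-optimal adiabatic-like expansion of Bose-Einstein condensates,'' arXiv:1203.1639, 2012.

\bibitem{SLjournal}
D. Stefanatos and J.-S. Li, ``Frictionless decompression in minimum time of Bose-Einstein condensates in the Thomas-Fermi regime,'' \emph{Phys. Rev. A}, vol. 86, 063602, 2012.

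\bibitem{SSL}
D. Stefanatos, H. Schaettler, and J.-S. Li, ``Minimum-time frictionless atom cooling in harmonic traps,'' \emph{SIAM J. Control Optim.}, vol. 49, pp. 2440--2462, 2011. Numbering as in arXiv:1012.3646.

\bibitem{Huang20}
T.-Y. Huang, B. A. Malomed, and X. Chen, ``Shortcuts to adiabaticity for an interacting Bose-Einstein condensate via exact solutions of the generalized Ermakov equation,'' arXiv:2002.03632, 2020.

\bibitem{Bobrow85}
J. E. Bobrow, S. Dubowsky, and J. S. Gibson, ``Time-optimal control of robotic manipulators along specified paths,'' \emph{Int. J. Robot. Res.}, vol. 4, pp. 3--17, 1985.

\bibitem{Shin85}
K. G. Shin and N. D. McKay, ``Minimum-time control of robotic manipulators with geometric path constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 30, pp. 531--541, 1985.

\bibitem{Consolini18}
L. Consolini, M. Laurini, M. Locatelli, and A. Minari, ``A solution of the minimum-time velocity planning problem based on lattice theory,'' arXiv:1809.01959, 2018.

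\bibitem{Spasojevic19}
I. Spasojevic, V. Murali, and S. Karaman, ``Asymptotic optimality of a time optimal path parametrization algorithm,'' arXiv:1904.04968, 2019.

\bibitem{Salamon12}
P. Salamon, K. H. Hoffmann, and A. Tsirlin, ``Optimal control in a quantum cooling problem,'' \emph{Appl. Math. Lett.}, vol. 25, pp. 1263--1266, 2012.

\end{thebibliography}

\end{document}
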